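# Quasi Branch and Bound over General Feasible Sets: Optimal Rates and a Threshold at Codimension One

Claude

*Autonomous unpublished manuscript*

## Abstract

The algorithm qBnB(2) minimizes a function over a box with second order convergence, using one function value per cube and an upper bound on the curvature. We determine how far this extends beyond boxes. Given also a bound on the gradient, a rule of the same form, with one projection per cube, has second order convergence for every compact feasible set in $\mathbb R^d$. It reaches accuracy $\epsilon$ with $O(\epsilon^{-d/2})$ evaluations.

For a feasible set of dimension $s<d$ one would hope for $O(\epsilon^{-s/2})$ evaluations. We show that this is impossible in general, and find the true rate. Fix $d\ge2$ and an integer $s\geq1$, and consider the sets that can be covered by a fixed multiple of $\delta^{-s}$ balls of radius $\delta$, for all $\delta\le1$. Under the same two bounds on the objective, the worst case number of evaluations has exact order $\epsilon^{-s/2}\sqrt{\log(1/\epsilon)}$ when $s=d-1$. When $s\le d-2$ it has exact order $\epsilon^{-\beta}$, where $\beta=\sum_{a=1}^{d-1}2^{-\lceil a/s\rceil}>s/2$. For curves of bounded length in dimension $d\ge3$, the exponent is $1-2^{1-d}$.

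The upper bounds are attained by a deterministic quasi branch and bound algorithm which uses only function values at feasible points. Its computations on the known feasible set are not counted. The lower bounds hold for all randomized algorithms, even with derivatives and infeasible queries.

## 1 Introduction

We consider the global minimization of a function over a compact set $K\subset\mathbb R^d$, when the set is known and the function is expensive to evaluate. Branch and bound (BnB) algorithms for this task are commonly compared by their convergence order. On an $s$-dimensional domain, an algorithm of order $\alpha$ needs $O(\epsilon^{-s/\alpha})$ cells to reach accuracy $\epsilon$. Lipschitz optimization has order one.

Quasi branch and bound (qBnB) was proposed by Dym and Kovalsky [2] and developed for smooth optimization by Dym [1]. Its bounds need to be valid only on cells that contain a minimizer. This allows the algorithm qBnB(2) to have order two with a single function value per cube, and with a bound on the Hessian from above only. The one-sided hypothesis is what makes it applicable to nonsmooth objectives of the form $\min_yE(x,y)$, such as those of rigid alignment. Dym also treats box constraints. He suggests that the method should extend to convex polyhedra, and leaves more complicated constraints open.

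Our first result is that second order convergence needs no regularity of $K$. For polytopes we confirm the suggestion of [1]. For an arbitrary compact set, given a gradient bound, it suffices to run qBnB(2) on the objective composed with a nearest point projection. The error constant is unchanged for convex sets, and is multiplied by four otherwise.

That algorithm branches in $\mathbb R^d$, so it does not benefit when $K$ has a smaller dimension $s$. On a smooth manifold one can work in charts and obtain the rate $\epsilon^{-s/2}$. Our main result gives the optimal rate when $K$ is restricted only by its covering numbers. For integers $d\ge2$ and $1\le s\le d$, put

$$
\beta=\beta(d,s)=\sum_{a=1}^{d-1}2^{-\lceil a/s\rceil},\qquad
\Phi_{d,s}(\epsilon)=\begin{cases}
\epsilon^{-d/2}&\text{if }s=d,\\
\epsilon^{-(d-1)/2}\sqrt{\log(1/\epsilon)}&\text{if }s=d-1,\\
\epsilon^{-\beta}&\text{if }s\le d-2.
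\end{cases}\tag{1}
$$

Consider objectives with bounded gradient and curvature bounded from above, and feasible sets with covering numbers at most $A\delta^{-s}$, for a sufficiently large fixed $A$. Theorems 2 and 3 show that the worst case number of evaluations is $\Theta(\Phi_{d,s}(\epsilon))$.

Thus the second order rate holds in full dimension, loses exactly the square root of a logarithm in codimension one, and fails by a power in every higher codimension. Curves of bounded length in $\mathbb R^3,\mathbb R^4,\mathbb R^5$ have exponents $3/4,\,7/8,\,15/16$. As $d$ grows, $\beta$ tends to the exponent $s$ of Lipschitz optimization. The worst case sets depend on $\epsilon$, but for $s\le d-2$ a single set attains the exponent $\beta$ along a sequence of accuracies.

**Paper organization.** Section 2 fixes notation and reviews earlier work. Section 3 gives second order rules for polytopes and for compact sets. Section 4 presents an algorithm attaining (1), and Section 5 proves the matching lower bounds. The single hard set is constructed in Appendix A.

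## 2 Background

### 2.1 Problem Definition and Notation

Let $K\subset\mathbb R^d$ be nonempty and compact, with $d\ge2$. We write $f_*$ for the minimum of $f$ over $K$ and $x_*$ for a minimizer. A point $x\in K$ is *$\epsilon$-optimal* if $f(x)\le f_*+\epsilon$. Norms are Euclidean and $B(x,\delta)$ is a closed ball. A cube $\mathcal C$ has center $x_{\mathcal C}$, and its radius is the distance from the center to a vertex.

Fix $L_1,L_2>0$. The class $\mathcal F$ consists of the functions $f:\mathbb R^d\to\mathbb R$ for which every $x$ has a vector $g(x)$, with $\|g(x)\|\le L_1$, such that

$$
f(y)\le f(x)+\langle g(x),y-x\rangle+\frac{L_2}{2}\|y-x\|^2\qquad\text{for all }y.\tag{2}
$$

It contains the $C^2$ functions with $\|\nabla f\|\le L_1$ and $\nabla^2f\preceq L_2I$, and it is closed under attained pointwise minima. Our algorithms use (2) only for $x=x_*$ and $y\in K$, so they also apply to functions defined only on $K$.

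Let $N(K,\delta)$ be the least number of balls of radius $\delta$ that cover $K$. We denote by $\mathcal K_s(A)$ the family of nonempty compact sets with

$$N(K,\delta)\le A\delta^{-s}\qquad\text{for all }0<\delta\le1.$$

Lipschitz images of $[0,1]^s$ are examples, with $A$ depending on $s$ and the Lipschitz constant.

A *query* at a point of $\mathbb R^d$ returns the germ of $f$ there, and hence its value and all derivatives that exist. Let $Q(K,\epsilon)$ be the least $n$ for which some randomized algorithm, making at most $n$ queries, returns an $\epsilon$-optimal point with probability at least $1/2$ for every $f\in\mathcal F$. The algorithm knows $K,L_1,L_2,\epsilon$, and only queries are counted.

The letters $c,C$ denote positive constants that depend at most on $d,A,L_1,L_2$.

### 2.2 Branch and bound algorithms and related work

A qBnB algorithm assigns to each cube a sample $\mathbf x(\mathcal C)$ and a number $\mathbf{qlb}(\mathcal C)$, which must be at most $f_*$ when $\mathcal C$ contains a minimizer. Cubes whose bound exceeds the best value $\mathrm{ub}$ found so far are discarded, and the others are subdivided. The rule has order two if $f(\mathbf x(\mathcal C))-\mathbf{qlb}(\mathcal C)=O(r^2)$ on cubes of radius $r$. In qBnB(2),

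$$\mathbf x(\mathcal C)=x_{\mathcal C},\qquad \mathbf{qlb}(\mathcal C)=f(x_{\mathcal C})-L_2r^2/2.$$

We relax this framework in two ways. The sample must be feasible, but may lie outside its cell. Also, the bound needs to hold only on cells containing one distinguished point $z_*$. Such a cell is never discarded, and its sample is $\epsilon$-optimal as soon as the gap between the sampled value and the bound is at most $\epsilon$.

The effect of convergence order on BnB was analyzed in [3, 4]. Kannan and Barton [5] study it for relaxations of constrained problems, under hypotheses on the constraint functions. For Lipschitz objectives on general compact sets the complexity is governed by packing numbers (see [6]), which gives $O(\epsilon^{-s})$ on $\mathcal K_s(A)$.

The closest geometric result is that a convex body in $\mathbb R^d$ has an $\epsilon$-approximating polytope of size $O(\epsilon^{-(d-1)/2})$ [7, 8]. The proofs project a net onto the body, as we do in Section 3.2. Combined with lifting to a paraboloid, as in the theory of coresets [9, 10], this already yields the evaluation count for $s=d$. Together with the Lipschitz bound, these methods give the exponent $\min(s,d/2)$, which exceeds the exponent in (1) for every $s<d$. To our knowledge the rates for $s<d$ are new.

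Several ingredients have precedents. The change of variable in Section 3.2 is that of Robinson's normal map [11], and the estimate there is the usual descent inequality for an inexact projected gradient step. Greedy selection of vertices is standard in polytope approximation [12], as is pairing a region with its polar [13]. Adding primal and dual points to obtain a packing goes back to Minty [14]. Our main new tool is a packing inequality of this kind which holds at every scale (Proposition 2).

## 3 Second order quasi BnB with general constraints

### 3.1 Polytopes

Let $K=\{x:\langle a_i,x\rangle\le b_i,\ 1\le i\le m\}$ be a polytope, with $\|a_i\|=1$. Cubes that miss $K$ are discarded. For any other cube $\mathcal C$ of radius $r$, let $I$ be the set of constraints that are active somewhere in $\mathcal C\cap K$. Let $F_I$ be the face of $K$ on which all of them are active.

If $F_I$ is empty, set $\mathbf{qlb}(\mathcal C)=-\infty$ and take any feasible sample. Otherwise let $\mathbf x(\mathcal C)$ be the point of $F_I$ nearest to $x_{\mathcal C}$, and set

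$$\mathbf{qlb}(\mathcal C)=f(\mathbf x(\mathcal C))-\frac{L_2}{2}\big(\|\mathbf x(\mathcal C)-x_{\mathcal C}\|+r\big)^2.$$

This rule does not use $L_1$.

**Proposition 1.** *Let $K$ be a polytope and let $f$ satisfy (2). Then $\mathbf{qlb}(\mathcal C)\le f_*$ whenever $\mathcal C$ contains a minimizer. There are $r_K,c_K>0$, depending only on the description of $K$, such that $f(\mathbf x(\mathcal C))-\mathbf{qlb}(\mathcal C)\le c_KL_2r^2$ for all cubes of radius $r\le r_K$ that meet $K$.*

*Proof.* Suppose $x_*\in\mathcal C$ and $F_I\neq\emptyset$. Let $F$ be the face containing $x_*$ in its relative interior. By (2) and minimality, $g(x_*)$ is orthogonal to $F$. Since $F_I\subseteq F$, inequality (2) gives $f(\mathbf x(\mathcal C))\le f_*+\frac{L_2}2\|\mathbf x(\mathcal C)-x_*\|^2$. This proves the first claim.

At any $y\in\mathcal C\cap K$, the constraints in $I$ have slack at most $2r$. For each of the finitely many index sets with empty face, the largest slack is bounded away from zero on $K$. So $F_I\ne\emptyset$ when $r$ is small. By Hoffman's theorem [15], the distance to the solution set of a consistent linear system is at most a constant times the largest violation. Hence $\operatorname{dist}(y,F_I)=O(r)$, and the second claim follows. ∎

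Beyond polytopes, a gradient bound is needed if the evaluations are to be feasible. Indeed, let $K$ be convex but not a polytope, and let $S\subset K$ be finite. There is an affine function $\ell$ which is positive on $S$ and less than $-\epsilon$ somewhere on $K$. The concave functions $0$ and $\min(0,\ell)$ cannot be told apart on $S$.

### 3.2 Arbitrary compact sets

Let $\Pi(z)$ be any point of $K$ nearest to $z$. Let $\mathcal C_0$ be a cube containing all points within distance $L_1/L_2$ of $K$. Put $\kappa=1$ if $K$ is convex and $\kappa=2$ otherwise. We define *projected-qBnB(2)* on subcubes of $\mathcal C_0$ by

$$\mathbf x(\mathcal C)=\Pi(x_{\mathcal C}),\qquad\mathbf{qlb}(\mathcal C)=f(\mathbf x(\mathcal C))-\frac{\kappa^2L_2}{2}r^2.$$

**Theorem 1.** *Let $K$ be any nonempty compact set, let $f\in\mathcal F$, and put $z_*=x_*-g(x_*)/(\kappa L_2)\in\mathcal C_0$. Then $\mathbf{qlb}(\mathcal C)\le f_*$ whenever $z_*\in\mathcal C$. Consequently, breadth first search finds an $\epsilon$-optimal point with $O(\epsilon^{-d/2})$ evaluations and projections as $\epsilon\to0$. The constant depends only on $d$, $L_2$ and $\mathcal C_0$.*

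*Proof.* Write $n=z_*-x_*$, $w=x_{\mathcal C}-z_*$ and $v=\Pi(x_{\mathcal C})-x_*$. Since $x_*\in K$, we have $\|v-n-w\|\le\|n+w\|$, that is, $\|v\|^2\le2\langle n+w,v\rangle$. For convex $K$, the optimality condition for the projection gives $\|v\|^2\le\langle n+w,v\rangle$. In both cases $\|v\|^2\le\kappa\langle n+w,v\rangle$, and so by (2)

$$
f(\mathbf x(\mathcal C))-f_*\le\frac{L_2}2\big(\|v\|^2-2\kappa\langle n,v\rangle\big)\le\frac{L_2}2\big(2\kappa\langle w,v\rangle-\|v\|^2\big)\le\frac{\kappa^2L_2}2\|w\|^2.
$$

If $z_*\in\mathcal C$ then $\|w\|\le r$, which proves the first claim. The search can stop at the first generation with $\kappa^2L_2r^2/2\le\epsilon$. There are $O(\epsilon^{-d/2})$ cubes up to that generation. ∎

## 4 An optimal qBnB algorithm for sets of lower dimension

Projected-qBnB(2) wastes evaluations, since many cubes have almost the same projection. We now replace the cubes by cells adapted to $K$. Let $\rho(z)=\operatorname{dist}(z,K)$, and for $x\in K$ define

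$$e_x(z)=\|z-x\|^2-\rho(z)^2=\max_{y\in K}\big(\|z-x\|^2-\|z-y\|^2\big).$$

This function is nonnegative, and it is convex as a maximum of affine functions. It vanishes whenever $x$ is a nearest point to $z$, and in particular at $z=x$. In this section $z_*=x_*-g(x_*)/L_2$. Completing the square in (2) gives

$$f(x)-f_*\le\frac{L_2}2\big(\|x-z_*\|^2-\|x_*-z_*\|^2\big)\le\frac{L_2}2\,e_x(z_*),\qquad x\in K.\tag{3}$$

Thus the set $\{e_x\le r^2\}$ can play the role of a cube of radius $r$ with sample $x$.

**Selection rule.** Let $Z\subset\mathbb R^d$ be compact and let $r>0$. We choose pairs $(z_i,x_i)$ one at a time, writing $e_i=e_{x_i}$. Among the points $z\in Z$ with $e_j(z)\ge r^2$ for all $j<i$, let $z_i$ maximize $\rho$, and put $x_i=\Pi(z_i)$. Stop when no such point remains. By construction,

$$e_i(z_i)=0,\qquad e_j(z_i)\ge r^2\ \text{ and }\ \rho(z_j)\ge\rho(z_i)\quad\text{for }j<i.\tag{4}$$

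To count the selected points, we attach a convex region to each of them. There cannot be many large regions, because they take up volume. If a region is thin in some direction then its polar body is long in that direction, and the polar bodies, placed at the points $x_i$, cannot overlap. So thin regions force $K$ to be spread out. The next proposition combines these two effects.

Let $h_i$ be the smallest of the numbers $r,2r,4r,\dots$ which is at least $\rho(z_i)$, and let

$$R_i=\{z\in B(x_i,h_i):e_i(z)\le r^2/4\}.$$

This is a convex body with nonempty interior, containing $x_i$ and $z_i$. By John's theorem [16], there are a point $o_i$ and an origin-centered ellipsoid $\mathcal E_i$ with $o_i+\mathcal E_i\subseteq R_i\subseteq o_i+d\,\mathcal E_i$. Let $m_{i1}\ge\dots\ge m_{id}$ be its semi-axes. They are at most $h_i$. Since $\rho(z_i)\le\operatorname{diam}R_i\le2dm_{i1}$,

$$m_{i1}\ge h_i/(4d)\qquad\text{whenever }h_i>r.\tag{5}$$

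For $\delta>0$ define

$$W_i(\delta)=\prod_{a=1}^d\max\left\{\frac{m_{ia}}{h_i},\ \min\Big(1,\frac{r^2}{\delta\,m_{ia}}\Big)\right\}.$$

**Proposition 2.** *There is a constant $C_d$, depending only on $d$, such that for every compact $K$, every finite initial segment of the selected sequence and every $\delta>0$,*

$$\sum_{i:\,h_i\ge\delta}W_i(\delta)\le C_d\,N(K,\delta).\tag{6}$$

*Proof.* Consider only indices with $h_i\ge\delta$. Put $t_i=\delta/(2h_i)\le1/2$, and

$$
\begin{aligned}
P_i&=\tfrac12(z_i+R_i),\\
D_i&=\{u\in B(0,\delta):|\langle u,v\rangle|\le r^2/400\text{ for all }v\in R_i-R_i\},\\
S_i&=x_i+D_i+t_i(P_i-x_i).
\end{aligned}
$$

By convexity, $P_i\subseteq R_i$ and $e_i\le r^2/8$ on $P_i$. Also $S_i\subseteq B(x_i,3\delta/2)$.

*Step 1: volume.* Since $R_i-R_i\subseteq2d\,\mathcal E_i$, the set $D_i$ contains a centered segment of half-length $\min\{\delta,\,r^2/(800dm_{ia})\}$ along the $a$-th axis of $\mathcal E_i$. The set $t_i(P_i-x_i)$ contains a translate of $(\delta/4h_i)\mathcal E_i$. So the convex set $S_i$ contains a cross-polytope whose $a$-th semi-axis is the sum of that half-length and $\delta m_{ia}/(4h_i)$. Therefore $\operatorname{vol}S_i\ge c_d\,\delta^dW_i(\delta)$, where $c_d>0$ depends only on $d$.

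*Step 2: if $j<i$ and $\|x_i-x_j\|\le2\delta$, then $S_i$ and $S_j$ are disjoint.* Suppose that

$$x_i+u_i+t_i(p-x_i)=x_j+u_j+t_j(\tilde p-x_j),$$

with $u_i\in D_i$, $u_j\in D_j$, $p\in P_i$ and $\tilde p\in P_j$. By (4) we have $h_i\le h_j$. Put $p'=x_j+(h_i/h_j)(\tilde p-x_j)$. Then $\|p'-x_j\|\le h_i$, and $e_j(p')\le r^2/8$ by convexity. With $\xi=x_j-x_i$ and $\nu=p'-p$, the equation becomes

$$(1-t_i)\xi+t_i\nu=u_i-u_j.\tag{7}$$

The function $e_i-e_j$ is affine with gradient $2\xi$. It is at most $-r^2$ at $z_i$ by (4), and at most $r^2/4$ on $R_i$. Hence it is at most $-3r^2/8$ at $p$. At $p'$ it is at least $-r^2/8$. Therefore

$$E:=2\langle\xi,\nu\rangle\ge r^2/4.$$

Evaluating the same affine function at $p$ and $p'$ also gives

$$e_i(p')+e_j(p)=E+e_i(p)+e_j(p')\le E+r^2/4\le2E.$$

Let $\theta=r^2/(16E)\le1/4$. By convexity,

$$e_i(p+\theta\nu)\le r^2/8+2\theta E=r^2/4,\qquad e_j(p'-\theta\nu)\le r^2/4.$$

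The segment $[p,p']$ lies in both $B(x_i,3h_i)$ and $B(x_j,3h_j)$. Since $e_i(x_i)=0$, the homothety with center $x_i$ and ratio $1/3$ maps both $p$ and $p+\theta\nu$ into $R_i$. So $\theta\nu/3\in R_i-R_i$. In the same way, using $p'$ and $p'-\theta\nu$, we get $\theta\nu/3\in R_j-R_j$. By the definition of $D_i$ and $D_j$,

$$\langle u_i-u_j,\nu\rangle\le2\cdot\frac3\theta\cdot\frac{r^2}{400}=\frac{96}{400}E<\frac E4.$$

But (7) gives $\langle u_i-u_j,\nu\rangle=(1-t_i)E/2+t_i\|\nu\|^2\ge E/4$, a contradiction.

*Step 3: summation.* Cover $K$ by $N(K,\delta)$ balls of radius $\delta$. The sets $S_i$ whose points $x_i$ lie in one such ball are pairwise disjoint, and they lie in the concentric ball of radius $5\delta/2$. Comparing volumes by Step 1, and summing over the cover, gives (6). ∎

A single weight $W_i(\delta)$ can be very small. However, a suitable geometric mean over a few scales is bounded below, whatever the shape of $R_i$. For an integer $q\ge0$ put

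$$\alpha_0=2^{-q},\qquad\alpha_k=2^{k-1-q}\quad(1\le k\le q).$$

These numbers sum to one.

**Lemma 1.** *Let $h=h_i$ and $T=(h/r)^2$, and put $\delta_k=h\,T^{2^{-k}-1}\le h$. Then*

$$\prod_{k=0}^qW_i(\delta_k)^{\alpha_k}\ge\frac1{4d}\,T^{-(d-1)/2^{q+1}}.\tag{8}$$

*Proof.* If $h=r$, then $\delta_k=r$ and $W_i(r)=1$. Suppose $h>r$. By (5), the factor with $a=1$ in each $W_i(\delta_k)$ is at least $1/(4d)$.

For any other $a$, write $m_{ia}=hT^{-\tau}$ with $\tau\ge0$. Then $r^2/(\delta_km_{ia})=T^{\tau-2^{-k}}$. So the $a$-th factor of $W_i(\delta_k)$ equals $T^{-\psi_k(\tau)}$, where

$$\psi_k(\tau)=\min\{\tau,\ \max(2^{-k}-\tau,0)\}.$$

The function $\sum_k\alpha_k\psi_k$ is piecewise linear, with breakpoints among $2^{-j}$, $0\le j\le q+1$. It vanishes at $\tau=0$ and for $\tau\ge1$. At $\tau=2^{-j}$ with $1\le j\le q+1$, it equals $2^{-j}\sum_{k<j}\alpha_k=2^{-q-1}$. So it never exceeds $2^{-q-1}$. Multiplying over $a$ gives (8). ∎

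**Algorithm.** Assume $r_\epsilon=\sqrt{2\epsilon/L_2}\le1/2$. Start with $Z=\{z:\rho(z)\le L_1/L_2\}$, and with the radius $r\in(1/4,1/2]$ for which $r/r_\epsilon$ is a power of two. Repeat the following steps.

1. Apply the selection rule to $(Z,r)$. Evaluate $f$ at the selected points $x_i$, and update $\mathrm{ub}$.
2. If $r=r_\epsilon$, return the best point found.
3. Give the cell $V_i=\{z\in Z:e_i(z)\le r^2\}$ the bound $\mathbf{qlb}(V_i)=f(x_i)-L_2r^2/2$. Replace $Z$ by the union of the cells with $\mathbf{qlb}(V_i)\le\mathrm{ub}$, and halve $r$.

**Theorem 2.** *Let $d\ge2$ and $1\le s\le d$ be integers, let $K\in\mathcal K_s(A)$ and let $f\in\mathcal F$. For $0<\epsilon\le c$, the algorithm returns an $\epsilon$-optimal point after at most $C\,\Phi_{d,s}(\epsilon)$ evaluations of $f$, all at points of $K$. The constants depend only on $d,A,L_1,L_2$.*

*Proof.* We first show that one application of the selection rule yields at most $C\Phi_{d,s}(r^2)$ points. Consider any finite initial segment, of length $n$. Bounding $n$ will also show that the selection stops.

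All $h_i$ are at most $1+2L_1/L_2$. So they take $O(\log(1/r))$ values, and $N(K,\delta)\le C\delta^{-s}$ at every scale used below. Let $n_h$ be the number of indices with $h_i=h$, and take $q=\lfloor(d-1)/s\rfloor$. Sum (8) over these indices, and apply Hölder's inequality and then (6):

$$
n_h\le CT^{(d-1)/2^{q+1}}\prod_{k=0}^q\Big(\sum_{i:\,h_i=h}W_i(\delta_k)\Big)^{\alpha_k}\le CT^{(d-1)/2^{q+1}}\prod_{k=0}^q\delta_k^{-s\alpha_k}.
$$

We have $\sum_k\alpha_k2^{-k}=2^{-q}+q2^{-q-1}$. So the right hand side is $Ch^{-s}$ times $T$ raised to the power

$$s(1-2^{-q})+(d-1-qs)2^{-q-1}=\beta.$$

For $h=2^jr$ this reads

$$n_h\le Cr^{-s}\,2^{j(2\beta-s)},\qquad 1\le2^j\le C/r.\tag{9}$$

*Case $s=d$.* Here $2\beta-s=-1$, and summing (9) gives $n\le Cr^{-d}$.

*Case $s\le d-2$.* The first $s$ terms of $\beta$ add up to $s/2$, and there is at least one more term. So $2\beta>s$, and summing (9) gives $n\le Cr^{-2\beta}$.

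*Case $s=d-1$.* Now $q=1$, $\delta_0=h$ and $\delta_1=r$. The second scale does not depend on $h$, so we can treat all indices together. By (8),

$$1\le C\big[(h_i/r)^{d-1}W_i(h_i)\big]^{1/2}\,W_i(r)^{1/2}.$$

Summing over $i$, and using the Cauchy–Schwarz inequality and (6), we obtain

$$n^2\le C\Big(\sum_h(h/r)^{d-1}N(K,h)\Big)N(K,r)\le Cr^{-2(d-1)}\log(1/r).$$

In all cases $n\le C\Phi_{d,s}(r^2)$. This bound at least doubles when $r$ is halved, so the total over all generations is at most $C\Phi_{d,s}(\epsilon)$.

It remains to check correctness. Initially $z_*\in Z$. When the selection stops, the cells cover $Z$. By (3), a cell containing $z_*$ has $\mathbf{qlb}\le f_*\le\mathrm{ub}$, so $z_*$ stays in $Z$. In the last generation, the sample of such a cell has value at most $f_*+L_2r_\epsilon^2/2=f_*+\epsilon$. ∎

## 5 Lower bounds

We now show that no algorithm improves on Theorem 2 by more than a constant factor. We use the standard method of hiding one of many disjoint wells. The work lies in choosing feasible sets with room for enough wells.

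**Lemma 2.** *Let $\bar f,q_1,\dots,q_M$ be continuous functions on $\mathbb R^d$, and let $\omega,\gamma>0$. Put $f_i=\min(\bar f,q_i-\omega)$. Suppose that:*

1. *$\bar f\ge0$ on $K$, and each $q_i$ vanishes at some point of $K$;*
2. *the sets $U_i=\{x\in\mathbb R^d:q_i(x)\le\bar f(x)+\omega\}$ are pairwise disjoint;*
3. *$\gamma\bar f$ and all $\gamma f_i$ belong to $\mathcal F$.*

*Then $Q(K,\epsilon)\ge M/2-1$ for all $\epsilon\le\gamma\omega/2$.*

*Proof.* Fix the random choices of an algorithm with $n$ queries, and run it on $\gamma\bar f$. Its queries and its output meet at most $n+1$ of the closed sets $U_i$. For any other $i$, the run on $\gamma f_i$ is identical, since $f_i=\bar f$ outside $U_i$. The output then has nonnegative value while the minimum is at most $-\gamma\omega$, so the algorithm fails. Its success probability, averaged over $i$, is therefore at most $(n+1)/M$. ∎

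**Theorem 3.** *Let $d\ge2$ and $1\le s\le d$ be integers. There is $A_d$, depending only on $d$, such that for every $0<\epsilon\le c$ some $K\in\mathcal K_s(A_d)$ satisfies*

$$Q(K,\epsilon)\ge c\,\Phi_{d,s}(\epsilon).$$

*Here $c$ depends only on $d,L_1,L_2$. If $s\le d-2$, then $K$ can be taken to be the image of $[0,1]^s$ under a map whose Lipschitz constant depends only on $d$, and the bound holds already for concave objectives.*

We prove the three cases in turn. All functions below satisfy (2) on $\mathbb R^d$ with the constants $2\sqrt d$ and $2$ in place of $L_1$ and $L_2$. So the third condition of Lemma 2 holds with $\gamma=\min\{L_1/(2\sqrt d),L_2/2\}$.

### 5.1 Full dimension

Take $K=[0,1]^d$, $\bar f=0$ and $\omega=2\epsilon/\gamma$. Let $q_i(x)=\|x-y_i\|^2$, where the points $y_i$ form a grid in $K$ of spacing $3\sqrt\omega$. The sets $U_i$ are disjoint balls, and there are at least $c\epsilon^{-d/2}$ of them. Lemma 2 gives the claim.

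### 5.2 Codimension at least two

**The points.** Let $J=\lceil(d-1)/s\rceil$, and let $\eta=b^{-2^J}$ for an integer $b\ge2$. We choose $b$ as large as possible subject to $\gamma\eta/16\ge\epsilon$, so that $\eta\le C\epsilon$. For $1\le a\le d-1$ define the integers

$$n_a=\eta^{-2^{-\lceil a/s\rceil}}.$$

For each integer vector $k$ with $0\le k_a<n_a$, let

$$x^k=\eta\,\big(n_1k_1,\ \dots,\ n_{d-1}k_{d-1},\ \|k\|^2\big).$$

There are $\prod_an_a=\eta^{-\beta}$ such points. Their convex hull $Y$ contains the origin and lies in $[0,1]^{d-1}\times[0,d]$.

**The feasible set.** Divide the first $d-1$ coordinates into consecutive blocks of length $s$, the last possibly shorter. Put $\sigma_j=\eta^{1-2^{-j}}$. A coordinate of $x^k$ in block $j$ is a multiple of $\sigma_j$ lying in $[0,\sigma_{j-1})$. So the blocks can serve as successive digits of a point in $\mathbb R^s$. Define $t^k\in[1/3,2/3]^s$ by

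$$t^k_i=\frac13+\sum_{j:\,(j-1)s+i\le d-1}4^{-j}\,x^k_{(j-1)s+i},\qquad 1\le i\le s.$$

Fix $i$ and two vectors $k,k'$. Suppose the coordinates in this sum first differ in block $j$, by an amount $\Delta$. Then $\Delta\ge\sigma_j$, and each later coordinate differs by at most $\sigma_j$. Hence $|t_i^k-t_i^{k'}|\ge\frac23\,4^{-j}\Delta$. It follows that

$$|x^k_a-x^{k'}_a|\le\tfrac32\,4^J\|t^k-t^{k'}\|\qquad\text{for all }a<d.$$

For the last coordinate, $|x^k_d-x_d^{k'}|\le2\sum_{a<d}|x^k_a-x^{k'}_a|$.

So the map that sends each $t^k$ to $x^k$, and the boundary of $[0,1]^s$ to the origin, is Lipschitz with a constant depending only on $d$. Extend it coordinatewise to a Lipschitz map on $[0,1]^s$, and compose with the projection onto $Y$. The image $K_\eta$ contains all $x^k$, lies in $Y$, and belongs to $\mathcal K_s(A_d)$ for a suitable $A_d$.

**The wells.** Let $\zeta(x)\in\mathbb R^{d-1}$ have coordinates $x_a/(\eta n_a)$. For $v$ in the box $\mathcal B=\prod_a[0,n_a]$ put

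$$q_v(x)=x_d-\eta\|\zeta(x)\|^2+\eta\|\zeta(x)-v\|^2.$$

This function is affine. Its gradient is $(-2v_1/n_1,\dots,-2v_{d-1}/n_{d-1},1)$, which has norm at most $2\sqrt d$. Since $q_v(x^k)=\eta\|k-v\|^2$, it is nonnegative on $Y$, and $q_k(x^k)=0$.

Let $\bar f=\min_{v\in\mathcal B}q_v$, and let $\pi$ be the projection onto $\mathcal B$. For every $x\in\mathbb R^d$,

$$q_k(x)-\bar f(x)=\eta\big(\|\zeta(x)-k\|^2-\|\zeta(x)-\pi\zeta(x)\|^2\big)\ge\eta\,\|\pi\zeta(x)-k\|^2.$$

Take $\omega=\eta/8$. Then $\|\pi\zeta(x)-k\|\le8^{-1/2}<1/2$ on $U_k$, so these sets are pairwise disjoint. All the objectives are minima of affine functions, and hence concave. Lemma 2 gives

$$Q(K_\eta,\epsilon)\ge\eta^{-\beta}/2-1\ge c\epsilon^{-\beta}.$$

### 5.3 Codimension one

Here we distribute a bounded surface area among logarithmically many scales. Let

$$\omega=2\epsilon/\gamma,\qquad J=\big\lfloor\tfrac18\log_2(1/\omega)\big\rfloor,\qquad\lambda=\tfrac12J^{-1/(d-1)}.$$

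The scales are $h=4^{-1},\dots,4^{-J}$. Since $h^2\ge\sqrt\omega$, for small $\epsilon$ all of them satisfy $\omega\le\lambda h^2/2$.

**The feasible set.** At scale $h$, take the $h^{-(d-1)}$ centers $y=5h\,(k,1)$ with $k\in\{0,\dots,1/h-1\}^{d-1}$. The balls $B(y,2h)$, over all centers and scales, are pairwise disjoint. Let $K$ be the union of the spheres of radius $\lambda h$ about these centers.

Fix $\delta\le1$. The spheres with $h<\delta$ lie in $[-2,7]^{d-1}\times[0,7\delta]$, which is covered by $O(\delta^{-(d-1)})$ balls of radius $\delta$. The number of balls needed for the others is at most a constant times

$$\sum_{h\ge\delta}h^{-(d-1)}\big(1+(\lambda h/\delta)^{d-1}\big)\le\big(2+J\lambda^{d-1}\big)\delta^{-(d-1)}\le3\delta^{-(d-1)}.$$

These constants depend only on $d$, so $K\in\mathcal K_{d-1}(A_d)$ for a suitable $A_d$.

**The wells.** For a center $y$ at scale $h$ and a unit vector $u$, put

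$$q_{y,u}(x)=\|x-y-hu\|^2-(1-\lambda)^2h^2.$$

This function is negative only on an open ball which lies in $B(y,2h)$ and is tangent to the sphere about $y$ from outside. So it is nonnegative on $K$, and it vanishes at $y+\lambda hu\in K$. Let $\bar f$ be the minimum of $0$ and all the functions $q_{y,u}$. Then $\bar f=0$ on $K$.

Suppose $q_{y,u}(x)\le\bar f(x)+\omega$. Then $q_{y,u}(x)\le\omega\le\lambda h^2/2$. Since $\lambda\le1/2$, this gives $\|x-y-hu\|\le(1-\lambda/2)h$. In particular, every active piece of our objectives has gradient of norm at most $2$, and

$$\lambda h/2\le\|x-y\|\le2h.$$

With $v=(x-y)/\|x-y\|$ we also have

$$\omega\ge q_{y,u}(x)-q_{y,v}(x)=h\|x-y\|\,\|u-v\|^2\ge\tfrac12\lambda h^2\|u-v\|^2.$$

For each center, let $u$ range over a maximal set of unit vectors with mutual distances at least $3\sqrt{\omega/(\lambda h^2)}$. The last two displays show that the resulting sets $U_{y,u}$ are pairwise disjoint. Their number is at least

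$$c\sum_hh^{-(d-1)}\big(\lambda h^2/\omega\big)^{(d-1)/2}=cJ\,(\lambda/\omega)^{(d-1)/2}=c\sqrt J\,(2\omega)^{-(d-1)/2}.$$

Lemma 2 completes the proof of Theorem 3. ∎

### 5.4 Remarks on the hypotheses

**Two-sided curvature bounds.** Theorem 3 relies on (2) being one-sided. If $f$ has an $L_2$-Lipschitz gradient which can be evaluated, then linearizing $f$ on each ball of a cover of radius $c\sqrt\epsilon$ solves the problem with $O(\epsilon^{-s/2})$ queries.

A two-sided bound does not help a method that returns the best point of a fixed set $S\subset K$. In all three constructions, $q_i$ is affine or quadratic and $\min_Kq_i=0$. If $S$ contains an $\omega$-optimal point for every $q_i$, then it meets every $U_i$.

**Convex hulls.** Let $s\le d-2$. Apply the selection rule once, to $Z=\{\rho\le1\}$, and use (3) for linear objectives. This shows that the convex hull of any $K\in\mathcal K_s(A)$ is within Hausdorff distance $\epsilon$ of an inscribed polytope with $O(\epsilon^{-\beta})$ vertices. The disjoint caps $\{x\in Y:q_k(x)\le\eta/8\}$ of Section 5.2 show that this order is sharp.

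## 6 Conclusions and future work

Given a gradient bound, the rule behind qBnB(2) extends to every compact feasible set and remains second order in the ambient dimension. In terms of the dimension $s$ of the feasible set, the optimal worst case number of evaluations under a one-sided curvature bound is given by (1). The second order exponent $s/2$ is attainable for all sets in the class exactly when $s\ge d-1$.

Our results concern the worst case, and we make no claim that the algorithms avoid clustering on non-degenerate instances. We have also not bounded the cost of computing the selection rule in Section 4. Two further questions are the exact rate for non-integer $s$, and whether the factor $\sqrt{\log(1/\epsilon)}$ is needed for Lipschitz images of $[0,1]^{d-1}$.

## Appendix A. A single hard feasible set

**Proposition 3.** *Let $1\le s\le d-2$ be an integer. There are a Lipschitz image $K$ of $[0,1]^s$ and a sequence $\epsilon_j\to0$ such that*

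$$Q(K,\epsilon_j)\ge\epsilon_j^{-\beta}/\log(1/\epsilon_j).$$

*Proof.* For $j\ge1$ take a set $K_{\eta_j}$ from Section 5.2, with convex hull $Y_j$. The numbers $\eta_j$ are chosen at the end. Let $\mathbf e_1,\mathbf e_d$ be the first and last coordinate vectors, and put $\ell=10d$ and $y_j=2^{-j}\ell(\mathbf e_1-\mathbf e_d)$. Let $K$ be the union of:

- the copies $y_j+2^{-j}K_{\eta_j}$;
- the vertical segments from $y_j$ to $2^{-j}\ell\mathbf e_1$;
- the horizontal segment from the origin to $\ell\mathbf e_1/2$.

To parametrize $K$, choose disjoint subcubes of $[0,1]^s$ with sides $2^{-j-1}$. On the concentric cube of half the size inside the $j$-th one, use the rescaled map of Section 5.2, which sends the boundary to $y_j$. Across the remaining shell, move along the vertical and horizontal segments from $y_j$ to the origin. This path has length $2^{1-j}\ell$. Send all other points to the origin. The resulting map is Lipschitz and its image is $K$.

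Fix $j$ and let $K'=2^j(K-y_j)$. In $K'$, the $j$-th copy and its vertical segment lie in $Y_j+[0,\infty)\mathbf e_d$. The horizontal segment has last coordinate $\ell$. Every other point has first coordinate at least $\ell$ or at most $(1-\ell)/2$. So the rest of $K'$ is at distance more than $2\sqrt d$ from $Y_j$.

Replace each of the functions $\varphi=\bar f,f_k$ of Section 5.2 by

$$\hat\varphi=\min\{0,\ \varphi+\operatorname{dist}(\cdot,Y_j)^2\}.$$

The function $\bar f$ is nonnegative on $Y_j+[0,\infty)\mathbf e_d$, and everywhere $\bar f\ge-2\sqrt d\,\operatorname{dist}(\cdot,Y_j)$. Hence its replacement vanishes on $K'$. Each $\hat f_k$ agrees with that replacement outside $U_k$, and equals $-\eta_j/8$ at $x^k$.

Each new function is a minimum of zero and of quadratics with Hessian $2I$, and it is negative only within distance $2\sqrt d+1$ of $Y_j$. So it satisfies (2) with constants depending only on $d$. For some $\gamma'>0$ independent of $j$ and $\eta_j$, all the functions

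$$x\mapsto\gamma'4^{-j}\hat\varphi\big(2^j(x-y_j)\big)$$

therefore belong to $\mathcal F$. Put $\epsilon_j=\gamma'4^{-j}\eta_j/16$. The proof of Lemma 2 applies to these functions unchanged, and gives

$$Q(K,\epsilon_j)\ge\eta_j^{-\beta}/2-1\ge c\,4^{-j\beta}\epsilon_j^{-\beta}-1.$$

Choosing each $\eta_j$ small enough makes this at least $\epsilon_j^{-\beta}/\log(1/\epsilon_j)$. ∎
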